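# Correlated Keys Store More: The Capacity of Phase-Addressed Associative Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Delta-rule memories are thought to work best with decorrelated keys, and Oscillatory Delta Networks (ODN) rotate their state to repair the correlated keys of trained models. The capacity of such phase addressing was known only for a single repeated key. We study it for high-dimensional random keys, optimizing over orthogonal transports and over all one-pass write rules with subquadratic memory. Transport reverses the accepted order: capacity can only increase as the key spectrum becomes more concentrated, so decorrelated keys are the worst case. At recall error $\epsilon$, capacity per state dimension is, to leading order, $\epsilon$ times a log-determinant that measures the total correlation of the keys. Its supremum over key distributions is exactly $\epsilon\ln(1/\epsilon)/(1-\epsilon)^2$, whereas decorrelated keys reach only $O(\epsilon)$. A preconditioned delta rule is optimal for every spectrum. For keys of rank $r$ in dimension $d$, an ODN with one clock and two fixed diagonal gates attains a fraction $1-r/d$ of the supremum.

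## 1 Introduction

A delta-rule layer superposes key–value associations in a state of fixed size (Schlag et al., 2021; Yang et al., 2025). Overlapping keys disturb each other, and since Kohonen (1972) the standard remedy has been to spread the keys evenly. Trained models do not do this. Anonymous (2027) measure an effective key dimension of about 11 out of 128. They propose ODN, which rotates the state between writes so that an address combines a key with a write time.

Their theory shows that $d$ copies of one key can be recalled exactly, and that no linear read holds more than $d/(1-\epsilon)$ associations at error $\epsilon$. For keys that vary, it bounds only pairwise overlaps. This leaves open how many such associations a transported memory can hold, which write rule is best, and whether transport can recover what correlation has cost.

We show that transport recovers more than that. Low-dimensional keys leave part of the state empty, and a rotation can feed the empty directions to the keys a few at a time. Each write then goes mainly into directions that earlier queries barely use. Isotropic keys use every direction from the first write onward and have no such option.

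Our contributions are:

- **Decorrelation minimizes capacity.** Capacity is monotone under majorization of the key spectrum, and a centered delta rule always attains it (Section 4.1).
- **A total-correlation law.** One log-determinant gives the capacity up to a logarithmic correction (Section 4.2).
- **An exact ceiling.** No one-pass write rule with subquadratic memory, linear or not, exceeds $\epsilon\ln(1/\epsilon)/(1-\epsilon)^2$ associations per dimension. An explicit ODN approaches this value (Section 4.3).

## 2 Related Work

**Capacity of matrix memories.** For the static delta rule, Hu et al. (2026) bound the number of readable writes and Sabău (2026) bounds their half-life. Abdulla et al. (2026) give guarantees that weaken as keys become more coherent. These results concern particular write rules without transport. Barnfield et al. (2026) and Guo et al. (2026) obtain superlinear capacities when a read only has to single out a value from a list. We keep the mean squared error criterion of Anonymous (2027).

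**Transport and gates.** Rotations also appear in Selective RoPE (Movahedi et al., 2026), and Chen et al. (2026) use phases to shift memory along time slots. Channel-wise gates appear in KDA and RWKV-7 (Kimi Team, 2025; Peng et al., 2025). MesaNet solves least squares using an additional $d\times d$ matrix (von Oswald et al., 2025).

**Memory lower bounds.** Dagan et al. (2019) prove that one-pass regression to a small constant error needs $\Omega(d^2)$ bits, and Sharan et al. (2019) prove a memory–sample tradeoff. Those bounds have unspecified constants and use particular hard distributions. Comparing transports requires a sharp bound for every sequence of address covariances, which Proposition 3 supplies.

**Ideas from communication theory.** Load at a target error is the user capacity of Tse & Hanly (1999). Our sliding construction adapts spatial coupling (Kudekar et al., 2011; Rush et al., 2021). Theorem 3(c) adapts geometric power allocation for successive cancellation (Buehrer, 2001; Andrews & Meng, 2003). Our dual weights follow the idea of uplink–downlink duality (Viswanath & Tse, 2003), and telescoping a log-determinant is standard in online regression (Azoury & Warmuth, 2001).

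## 3 Phase-Addressed Memories

### 3.1 From ODN to Arbitrary One-Pass Writers

We use column vectors and follow one value channel, so the state that is read is $S\in\mathbb R^d$. The dimension $d$ is even and tends to infinity, and there are $N=O(d)$ writes. The keys $k_j$ are independent unit vectors with law $\mu$ and second moment $\Sigma=\mathbb E\,kk^\top$. The values $v_j$ are i.i.d. and independent of the keys, with mean zero, variance one and bounded fourth moment.

**Addresses.** Token $j$ has a clock step $\Delta_j$, which is a function of $j$ and $k_j$ with at most $2^{o(d)}$ values. Association $j$ is read with the matched query
$$x_j=R_jk_j,$$
where the orthogonal matrix $R_j$ is any function of $\Delta=(\Delta_1,\dots,\Delta_N)$. In ODN-SO(2), $R_j=\mathcal R(H_N-H_j)$. Here $H_j=\sum_{i\le j}\Delta_i$ is the internal time, and $\mathcal R(a)$ rotates the $n$th oscillator plane by $\omega_na$.

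**Writers.** A writer keeps a string $\sigma_t$ of $B$ bits and a vector $h_t\in\mathbb R^D$ of unlimited precision:
$$\sigma_t=F_t(\sigma_{t-1},k_t,v_t),\qquad h_t=A_t(\sigma_{t-1},k_t,v_t)\,h_{t-1}+b_t(\sigma_{t-1},k_t,v_t),\qquad S=O(\sigma_N)\,h_N.$$
The maps are arbitrary measurable functions and may use fresh randomness. We require only
$$B+D=o(d^2),\qquad \mathbb E\|S\|^2=O(d).$$
The second condition says that adding isotropic noise of constant norm to a query adds only a bounded error. The class covers every token-dependent linear recurrence and every finite-precision recurrent network within these budgets. Gated DeltaNet, KDA and ODN-SO(2) have $B=0$ and $D=d$.

### 3.2 Diffuse Keys and Capacity

The keys are *diffuse* if, for some constant $L$ and all probability laws $\nu$,
$$\|\Sigma\|\le \frac Ld,\qquad \mathcal W_2(\nu,\mu)^2\le\frac{2L}{d}\,\mathrm{KL}(\nu\,\|\,\mu).\tag{1}$$
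The second condition is Talagrand's inequality for the Wasserstein distance $\mathcal W_2$. Keys uniform on the sphere of an $r$-dimensional subspace are diffuse whenever $r/d$ stays bounded away from zero. Concatenating finitely many independent spherical blocks of dimension $\Theta(d)$ gives diffuse keys with any step-function spectrum. **All keys below are diffuse.**

A *design* is a choice of clock, transport and writer for each $d$. Its worst-item error, given the write times, is
$$\mathcal E_N=\mathbb E\max_{j\le N}\mathbb E\big[(x_j^\top S-v_j)^2\mid\Delta\big].$$
For $0<\epsilon<1$, the capacity $\mathrm{Cap}_\mu(\epsilon)$ is the supremum of the loads $\alpha$ such that, for every $\epsilon'>\epsilon$, some design has $\liminf N/d\ge\alpha$ and $\limsup\mathcal E_N\le\epsilon'$.

### 3.3 The Centered Delta Rule

For deterministic $R_j$, put $\Sigma_j=R_j\Sigma R_j^\top$. In the frame of the final read, the *centered delta rule* is
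$$S_j=S_{j-1}+\Gamma_j\big[x_j(a_jv_j-x_j^\top S_{j-1})+\Sigma_jS_{j-1}\big],\qquad S_0=0.\tag{2}$$
The gates $\Gamma_j$ are deterministic symmetric matrices of bounded norm. The amplitudes $a_j$ equal one except in Theorem 3(c). The last term restores the mean of what the delta rule erases, so the state is a martingale.

## 4 Key Correlation and Capacity

This section states the results. Appendices A–D contain the proofs.

### 4.1 Decorrelated Keys Have the Least Capacity

A spectrum *majorizes* another with the same sum if its $n$ largest entries have at least as large a sum, for every $n$. It then has the smaller participation ratio.

**Theorem 1 (correlation never hurts).** *Let $0<\epsilon<1$.*

*(a) Restricting designs to deterministic transports and the centered delta rule does not change $\mathrm{Cap}_\mu(\epsilon)$.*

*(b) If the spectrum of $\Sigma'$ majorizes that of $\Sigma$ for each $d$, then $\mathrm{Cap}_{\mu'}(\epsilon)\ge\mathrm{Cap}_\mu(\epsilon)$.*

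Capacity therefore depends on the keys only through their spectrum, and it is smallest when $\Sigma=I/d$. Nonlinear updates, content-dependent clocks and subquadratic side memory add nothing to it.

### 4.2 Total Correlation Decides the Gain

Suppose the empirical law of the eigenvalues of $d\Sigma$ converges to the law of a random variable $\Lambda$, so that $\mathbb E\Lambda=1$. Define
$$\mathcal I_\epsilon=\mathbb E\ln\frac{1+\epsilon}{\Lambda+\epsilon}=-\lim_{d\to\infty}\frac1d\ln\det\frac{d\Sigma+\epsilon I}{1+\epsilon}.$$
This is twice the total correlation per coordinate of a Gaussian vector with covariance $d\Sigma+\epsilon I$, in a basis where all variances are equal. It lies in $[0,\ln(1+1/\epsilon)]$ and vanishes for isotropic keys.

**Theorem 2 (total-correlation law).** *There is an absolute constant $C_0$ such that, for every such key law and every $\epsilon\le1/2$, $\mathrm{Cap}_\mu(\epsilon)\ge\epsilon/C_0$ and*
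$$\left|\frac{\mathrm{Cap}_\mu(\epsilon)}{\epsilon}-\mathcal I_\epsilon\right|\le2\ln(4+\mathcal I_\epsilon)+C_0 .$$

For keys uniform on the sphere of a subspace with $r/d\to\varrho\in(0,1)$, this gives
$$\mathrm{Cap}_\mu(\epsilon)\sim(1-\varrho)\,\epsilon\ln(1/\epsilon)\qquad(\epsilon\to0).\tag{3}$$
The leading term counts the dimensions that the keys leave *unused*.

### 4.3 One Clock Approaches the Ceiling

Define
$$\alpha_*(\epsilon)=\frac{\epsilon\ln(1/\epsilon)}{(1-\epsilon)^2}.$$

Let $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ have rank $r$, with decreasing eigenvalues. Take the odd-harmonic spectrum $\omega_n=(2n-1)\pi/d$ of Anonymous (2027). The eigenvalues of $\mathcal R(1)$ are the $d$th roots of $-1$. We may therefore choose the oscillator planes so that $\mathcal R(1)$ is the shift $e_l\mapsto e_{l+1}$, $e_d\mapsto-e_1$. Use the clock $H_t=\lfloor t/\alpha_*\rfloor$ and the recurrence
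$$\bar S_t=\mathcal R(\Delta_t)S_{t-1},\qquad S_t=(I+\Gamma\Sigma)\bar S_t+\Gamma k_t(v_t-k_t^\top\bar S_t),\tag{4}$$
where $\Gamma$ is the fixed diagonal gate
$$\Gamma_{ll}=\frac{\epsilon/\alpha_*}{\epsilon+(1-\epsilon)(\lambda_1+\dots+\lambda_l)}.$$
Empty coordinates enter at position 1, where this gate is largest.

**Theorem 3 (exact ceiling).** *Let $0<\epsilon<1$.*

*(a) $\mathrm{Cap}_\mu(\epsilon)\le\alpha_*(\epsilon)$. This remains true if the $R_j$ may be arbitrary matrices of norm $O(1)$.*

*(b) Recurrence (4) stores $N=\lfloor(d-r)\alpha_*(\epsilon)\rfloor$ associations with $\mathcal E_N\le\epsilon+o(1)$. Hence $\sup_\mu\mathrm{Cap}_\mu(\epsilon)=\alpha_*(\epsilon)$.*

*(c) If the $R_j$ may be bounded scalar multiples of orthogonal matrices, every diffuse key law has capacity exactly $\alpha_*(\epsilon)$.*

Part (a) covers SL(2) transports of bounded distortion. It shows that full load $N=d$ forces an error above $0.39$. By (3), recurrence (4) is also asymptotically optimal for spherical keys at each fixed $\varrho$ as $\epsilon\to0$.

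Part (c) shows that the order in Theorem 1 concerns matched queries. Isotropic keys can catch up if each read has its own gain and the write amplitudes decay on a schedule tied to the horizon. Recurrence (4) needs neither.

The logarithm disappears if we remove the transport, the correlation or the channel-wise gate.

**Corollary 1 (ablations).** *Let $\epsilon<1/2$ and $\limsup\mathcal E_N\le\epsilon$.*

*(a) Static addressing of keys of rank $r$ requires $N\le2\epsilon r/(1-2\epsilon)+o(d)$.*

*(b) Isotropic keys, with any orthogonal transport, require $N\le2\epsilon d/(1-2\epsilon)+o(d)$.*

*(c) Rule (2) with a constant scalar gate $\Gamma_j=\beta I$ requires $N\le2\epsilon d/(1-\epsilon)+o(d)$.*

Table 1: Limiting load $N/d$ at $\epsilon=0.01$ and $r/d=11/128$.

| Keys | Addressing | Writer | Load |
|---|---|---|---|
| rank $r$ | static | any | $\le0.0018$ |
| isotropic | any transport | any | $\le0.0205$ |
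| rank $r$ | one clock | Equation (4) | $\ge0.0429$ |
| any diffuse | any transport | any | $\le0.0470$ |

### 4.4 Scope

We take $d\to\infty$ first, and we report no experiments. As in Anonymous (2027), the read is linear and knows the write time. Condition (1) excludes a single repeated key and, more generally, a shared mean of constant norm. We do not determine the capacity for keys with such a mean. Some limit on memory is necessary, since least squares recalls any linearly independent addresses exactly.

## 5 Conclusion

Once the state can be transported, a concentrated key spectrum increases capacity, by an amount set by its log-determinant. One clock and two diagonal gates collect nearly all of the possible gain for low-rank keys. For diffuse keys and noise-tolerant linear reads, going past the resulting ceiling takes quadratic memory.

## A Notation and Standard Facts

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Constants $C$ do not depend on $d$. Error terms are uniform over token indices.

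We use three published facts.

1. Talagrand's inequality in (1) passes to product measures with the same constant, and to $\ell$-Lipschitz images with $L$ multiplied by $\ell^2$. It implies the Poincaré inequality $\operatorname{Var}f\le(L/d)\,\mathbb E\|\nabla f\|^2$. It also implies $\Pr(f-\mathbb Ef>t)\le e^{-dt^2/2L}$ for 1-Lipschitz $f$ (Gozlan & Léonard, 2010).
2. Any vector majorized by the spectrum of a real symmetric matrix is the diagonal of an orthogonal conjugate of that matrix (Horn, 1954).
3. A quadratic polynomial $f$ in independent uniform signs has $\mathbb Ef^4\le81(\mathbb Ef^2)^2$ (O'Donnell, 2014).

Let $x=Rk$ with $R$ deterministic and $\|R\|=O(1)$. The Poincaré inequality and $\|\Sigma\|\le L/d$ give, for every matrix $\Theta$,
$$\operatorname{Var}(x^\top\Theta x)\le C\|\Theta\|_F^2/d^2.\tag{5}$$
If $X$ has $O(d)$ independent rows of this form, then $\|\mathbb EX\|=O(1)$. Concentration of $u^\top Xu'$ over nets of the two unit spheres gives
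$$\Pr(\|X\|>C)\le e^{-d},\qquad\text{while always }\|X\|_F^2\le Cd.\tag{6}$$

## B Recall Error of the Centered Delta Rule

Given positive semidefinite $\Sigma_j$ of norm $O(1/d)$, and bounded gates and amplitudes, define
$$\tau_j=\operatorname{tr}\Gamma_j\Sigma_j,\qquad W_{ji}=\operatorname{tr}(\Sigma_j\Gamma_i\Sigma_i\Gamma_i),$$
$$P_j=a_j^2+\sum_{i<j}W_{ji}P_i,\qquad \mathrm{Err}_j=(1-\tau_j)^2P_j+\sum_{i>j}W_{ji}P_i.\tag{7}$$
We have $0\le W_{ji}\le C/d$. By the discrete Gronwall inequality, $P_j=O(1)$, and perturbing each equation in (7) by $o(1)$ changes the solution by $o(1)$.

Suppose $a_j=1$, $\sum_{i<j}W_{ji}\le w_-<1$ and $\sum_{i>j}W_{ji}\le w_+$ for all $j$. Induction gives $P_j\le1/(1-w_-)$, so
$$\mathrm{Err}_j\le\frac{(1-\tau_j)^2+w_+}{1-w_-}.\tag{8}$$

**Proposition 1 (error identity).** *Rule (2) has $\mathbb E\|S_N\|^2=O(d)$ and $\mathbb E(x_j^\top S_N-a_jv_j)^2=\mathrm{Err}_j+o(1)$.*

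*Proof.* Put $Z_j=x_jx_j^\top-\Sigma_j$ and $Q_j=\mathbb ES_jS_j^\top$. The martingale increment is $\Gamma_j(a_jv_jx_j-Z_jS_{j-1})$, so
$$Q_j-Q_{j-1}=\Gamma_j\big(a_j^2\Sigma_j+\mathbb E[Z_jQ_{j-1}Z_j]\big)\Gamma_j.\tag{9}$$
For symmetric $Q$, $\mathbb E[Z_jQZ_j]=\mathbb E[(x_j^\top Qx_j)x_jx_j^\top]-\Sigma_jQ\Sigma_j$. Bounding the covariance of $x_j^\top Qx_j$ and $(u^\top x_j)^2$ by (5) gives
$$\big\|\mathbb E[Z_jQZ_j]-\operatorname{tr}(\Sigma_jQ)\Sigma_j\big\|\le C\|Q\|_F/d^2,\qquad\text{hence}\quad\|\mathbb E[Z_jQZ_j]\|\le C\|Q\|_1/d^2.\tag{10}$$
Gronwall's inequality in trace norm yields $\|Q_j\|_1=O(d)$. Each increment (9) then has operator norm $O(1/d)$, so $\|Q_j\|=O(1)$. By (10),
$$Q_j-Q_{j-1}=\hat P_j\,\Gamma_j\Sigma_j\Gamma_j+O(d^{-3/2}),\qquad \hat P_j=a_j^2+\operatorname{tr}\Sigma_jQ_{j-1}.$$
Thus $\hat P_j$ satisfies the first equation of (7) up to $o(1)$, and $\hat P_j=P_j+o(1)$.

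The recall error is the sum of the orthogonal terms $x_j^\top S_j-a_jv_j$ and $x_j^\top(S_N-S_j)$. The first equals
$$-(1-x_j^\top\Gamma_jx_j)(a_jv_j-x_j^\top S_{j-1})+x_j^\top\Gamma_j\Sigma_jS_{j-1}.$$
By (5) and $\|Q_{j-1}\|=O(1)$, its mean square is $(1-\tau_j)^2\hat P_j+o(1)$.

For the second, let $Q_i'=\mathbb E[S_iS_i^\top\mid x_j]$. Since $\|Z_j\|_1\le2$, we have $\|Q_j'-Q_j\|_1=O(1)$. Both sequences obey (9) after time $j$. By (10), their difference stays $O(1)$ in trace norm, and their increments differ by $O(d^{-2})$ in operator norm. The second term therefore has mean square
$$\mathbb E\,x_j^\top(Q_N'-Q_j')x_j=\operatorname{tr}\Sigma_j(Q_N-Q_j)+o(1)=\sum_{i>j}W_{ji}P_i+o(1).\qquad\square$$

**Proposition 2 (correlated keys can imitate flatter ones).** *Suppose the spectrum of each $\Sigma_j$ is majorized by that of $\Sigma$. There are orthogonal $R_j$ such that replacing every $\Sigma_j$ by $\Sigma_j'=R_j\Sigma R_j^\top$ changes each $\mathrm{Err}_j$ by $o(1)$.*

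*Proof.* Work in an eigenbasis of $\Sigma_j$. By Fact 2, some conjugate of $\Sigma$ has diagonal $\Sigma_j$. Conjugate it further by a diagonal matrix of random signs, independently for each $j$, and call the result $\Sigma_j'$. Then $\mathbb E\Sigma_j'=\Sigma_j$.

For deterministic symmetric $Q$ of bounded norm, $\operatorname{tr}Q(\Sigma_j'-\Sigma_j)$ is a quadratic form in the signs, with variance at most $2\|\Sigma\|^2\|Q\|_F^2=O(1/d)$. By Fact 3, it exceeds $d^{-1/8}$ in magnitude with probability $O(d^{-3/2})$. Apply this to $Q=\Gamma_j$, and to the two sums of $P_i\Gamma_i\Sigma_i\Gamma_i$ over $i<j$ and over $i>j$.

Given $\Sigma_j'$, the variables $P_i\operatorname{tr}\big(\Sigma_j'\Gamma_i(\Sigma_i'-\Sigma_i)\Gamma_i\big)$ for $i\ne j$ are independent, centered and $O(1/d)$. By Hoeffding's inequality, their sums over the same two ranges are at most $d^{-1/8}$ in magnitude, except with probability $O(d^{-3/2})$.

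A union bound over $j$ gives signs for which the old $P_j$ and $\mathrm{Err}_j$ solve the new system (7) up to $o(1)$. $\square$

## C A Sharp Inequality for One-Pass Writers

Fix $\delta>0$. For weights $p\in[0,1]^N$, define backward from $j=N$
$$U_j=\delta I+\sum_{i\le j}p_i\Sigma_i+\sum_{i>j}\theta_ip_i\Sigma_i,\qquad c_j=\operatorname{tr}\Sigma_jU_j^{-1},\qquad\theta_j=\frac1{1+p_jc_j}.\tag{11}$$
These quantities are continuous in $p$.

**Proposition 3 (one-pass inequality).** *Consider a design with $\|R_j\|=O(1)$ and $\limsup\mathcal E_N<\epsilon$. For each large $d$ there is a value of $\Delta$ for which the matrices $\Sigma_j=R_j\Sigma R_j^\top$ satisfy*
$$\sum_jp_j\theta_j\le\epsilon\sum_jp_j+C_1\delta d+o(d).\tag{12}$$
*This holds for every fixed $\delta>0$, uniformly in $p$, with $C_1$ independent of $\delta$.*

The proof builds a reference state at which the gradient of the weighted loss is nearly orthogonal to every state that a writer can produce. Convexity then gives the bound.

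### C.1 Fixing the Clock

Given $\Delta$, the tokens remain independent. Attach to each token a vector $k_j'$ of law $\mu$, coupled optimally to the conditional law of $k_j$ and independent of the values. The entropy of $\Delta_j$ is $o(d)$, so (1) gives $\mathbb E\sum_j\|k_j-k_j'\|^2=o(d)$.

By Markov's inequality, some value of $\Delta$ has all three of the following conditional properties:

- Every recall error is at most $\epsilon$.
- $\mathbb E\|S\|^2\le C_1d/2$.
- $\mathbb E\sum_j\|k_j-k_j'\|^2=o(d)$.

Fix this value. Let $X$ have rows $\xi_j^\top$, where $\xi_j=\sqrt{p_j}R_jk_j'$. Let $\tilde X$ have rows $\sqrt{p_j}x_j^\top$, and let $y_j=\sqrt{p_j}v_j$. It suffices to prove
$$\mathbb E\big[\|\tilde XS-y\|^2+2\delta\|S\|^2\big]\ge\sum_jp_j\theta_j-o(d).\tag{13}$$
In the rest of this appendix, constants may depend on $\delta$.

### C.2 A Reference State

Split the tokens into a constant number $K$ of consecutive chunks, each with $\sum_j\Sigma_j\preceq\delta I$. Write $X_m,y_m$ for chunk $m$, and put $Z_m=X_m^\top X_m-\mathbb EX_m^\top X_m$. Starting from $Y_K=2\delta I+\mathbb EX^\top X$, define
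$$V_m=Y_m-\mathbb EX_m^\top X_m,\qquad G_m=(V_m+X_m^\top X_m)^{-1},\qquad Y_{m-1}=(\mathbb EG_m)^{-1}.$$
Monotonicity and convexity of the matrix inverse give $V_m\preceq Y_{m-1}\preceq Y_m$. By downward induction, all $V_m$ and $Y_m$ lie between $2\delta I$ and $CI$.

Set $S_0^*=0$ and
$$S_m^*=M_mS_{m-1}^*+G_mX_m^\top y_m,\qquad M_m=G_mY_{m-1}.$$
Since $\mathbb EM_m=I$, this is a martingale. Both $\|M_m\|$ and $\|G_mX_m^\top\|$ are always at most $C$. Hence $S_m^*$ is a linear function of $y_1,\dots,y_m$ whose matrix depends only on $X$ and has norm at most $C$.

Write $S^*=S_K^*$. Summing the identities $(Y_m+Z_m)S_m^*=Y_{m-1}S_{m-1}^*+X_m^\top y_m$ gives
$$\phi:=(2\delta I+X^\top X)S^*-X^\top y=\sum_m\phi_m,\qquad\phi_m=\Big(\sum_{m'<m}Z_{m'}\Big)(S_m^*-S_{m-1}^*).$$
Let $e=y-XS^*$, so that $X^\top e=2\delta S^*-\phi$. Apply $\|a\|^2\ge2\langle a,b\rangle-\|b\|^2$ to the pairs $(y-\tilde XS,\,e)$ and $(S,S^*)$. This yields
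$$\|\tilde XS-y\|^2+2\delta\|S\|^2\ \ge\ \langle e,y\rangle+\langle\phi,2S-S^*\rangle-2\langle(\tilde X-X)^\top e,S\rangle.\tag{14}$$

Given the keys, $e$ has second moment at most $C(1+\|X\|)^2I$. By (6) and Section C.1, $\mathbb E\|(\tilde X-X)^\top e\|^2=o(d)$. The last term of (14) therefore has expectation $o(d)$.

### C.3 A Small Memory Cannot Correlate with the Gradient

We show that $\mathbb E\langle\phi_m,S\rangle=o(d)$. Call the tokens before chunk $m$ *early* and the others *late*. Let $(\sigma,h)$ be the writer's memory after the early tokens. Put $n=D+1$ and $Z=\sum_{m'<m}Z_{m'}$.

**Few directions of $Z$ are small.** For each $\sigma$, let $\Xi_\sigma$ be an orthogonal projection of rank at most $n$ on the space of $d\times d$ matrices. We claim that
$$\mathbb E\|\Xi_\sigma Z\|_F^2\le C(B+n)/d.\tag{15}$$
Given $\sigma$, the law of the early rows of $X$ has relative entropy at most $\ln(1/\Pr(\sigma))$ from their unconditional law. By (1), we can couple these rows to a copy independent of $\sigma$, at mean squared Frobenius distance at most $CB/d$. Let $Z'$ be the matrix $Z$ computed from the copy. By (6), $\mathbb E\|Z-Z'\|_F^2\le C(B+1)/d$. By (5), $Z'$ has variance at most $C/d$ in each unit direction, so $\mathbb E\|\Xi_\sigma Z'\|_F^2\le Cn/d$. This proves (15).

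**Projection onto the memory.** For each $\sigma$, let $\mathcal F_\sigma$ consist of the linear combinations of $1,h_1,\dots,h_D$ that are square-integrable given $\sigma$, where $h_i$ now denotes a coordinate of $h$. It has dimension at most $n$. Let $\Pi$ be the orthogonal projection onto $\mathcal F_\sigma$, acting entrywise on functions of the early tokens with the late tokens held fixed.

Given $\sigma$ and the late tokens, $S$ is affine in $h$. Thus $\Pi S=S$, and
$$|\mathbb E\langle\phi_m,S\rangle|^2\le\mathbb E\|S\|^2\;\mathbb E\|\Pi\phi_m\|^2.\tag{16}$$

Let $s$ be an early random vector with $\|s\|^2\le T$. We claim that
$$\sum_c\mathbb E\|\Pi(s_cZ)\|_F^2\le CT(B+n)/d.\tag{17}$$
Condition on $\sigma$, and let $\mathcal Z$ map a matrix $\Theta$ to $\langle\Theta,Z\rangle\in L^2$. The conditional sum equals $\operatorname{tr}(\mathcal O\mathcal Z\mathcal Z^*)$, where $\mathcal O=\sum_cs_c\Pi s_c$ and each $s_c$ acts by multiplication. We have $0\preceq\mathcal O\preceq T$ and $\operatorname{tr}\mathcal O\le Tn$. The trace is therefore at most $T$ times the sum of the $n$ largest eigenvalues of $\mathcal Z^*\mathcal Z$. That sum is $\mathbb E[\|\Xi_\sigma Z\|_F^2\mid\sigma]$ for some $\Xi_\sigma$, so (15) gives (17).

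**The two parts of $\phi_m$.** Write
$$\phi_m=Zw+Z(M_m-I)s,\qquad w=G_mX_m^\top y_m,\qquad s=S_{m-1}^*.$$
Here $w$ and $M_m$ are late, while $Z$ and $s$ are early. Since $\|\mathbb Eww^\top\|\le C$, (17) applied to the scalar $1$ gives $\mathbb E\|\Pi(Zw)\|^2\le C(B+n)/d$.

The map $X_m\mapsto M_m$ is $C$-Lipschitz in Frobenius norm, because $G_m$ and $G_mX_m^\top$ are bounded. The Poincaré inequality gives $\mathbb E\langle\Theta,M_m-I\rangle^2\le C\|\Theta\|_F^2/d$. Coordinate $a$ of $\Pi(Z(M_m-I)s)$ is $\sum_{b,c}(M_m-I)_{bc}\,\Pi(Z_{ab}s_c)$. By independence, for any early $s$,
$$\mathbb E\|\Pi(Z(M_m-I)s)\|^2\le\frac Cd\sum_c\mathbb E\|\Pi(s_cZ)\|_F^2.$$

Let $q$ be the sum of the squared early values, and split $s=s\mathbf 1_{q\le2N}+s\mathbf 1_{q>2N}$. The first piece has squared norm at most $Cd$, so (17) bounds its contribution by $C(B+n)/d$. The second contributes at most $C\,\mathbb E\|Z\|^2\,\mathbb E[q\mathbf 1_{q>2N}]$. This is $O(1)$, by (6) and $\mathbb E[q\mathbf 1_{q>2N}]\le2\operatorname{Var}(q)/N$.

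Altogether $\mathbb E\|\Pi\phi_m\|^2=O(1+(B+n)/d)=o(d)$, and (16) gives the claim. Given the late tokens, $S^*$ is affine in $S_{m-1}^*$, so the same argument applies to $S^*$ with $B=0$ and $D=d$. The middle term of (14) thus has expectation $o(d)$.

### C.4 The Value of the Reference State

For $j$ in chunk $m$, let $\zeta_j=\xi_j^\top V_m^{-1}\xi_j$. The martingale property, the Sherman–Morrison formula and Jensen's inequality give
$$\mathbb E\langle e,y\rangle=\sum_jp_j\,\mathbb E[1-\xi_j^\top G_m\xi_j]\ge\sum_jp_j\,\mathbb E\frac1{1+\zeta_j}\ge\sum_j\frac{p_j}{1+\mathbb E\zeta_j}.\tag{18}$$

We next prove
$$Y_{m-1}\succeq V_m+\sum_{j\in\text{chunk }m}\mathbb E\frac{\xi_j\xi_j^\top}{1+\zeta_j}.\tag{19}$$
Fix $u$, and put $\psi=M_mu$ and $\psi_j=\mathbb E[\psi\mid\xi_j]-u$. The $\psi_j$ are mutually orthogonal projections of $\psi-u$. Together with conditional Jensen, this gives
$$u^\top Y_{m-1}u=\mathbb E\Big[\psi^\top V_m\psi+\sum_j(\xi_j^\top\psi)^2\Big]\ge u^\top V_mu+\sum_j\mathbb E\big[\psi_j^\top V_m\psi_j+(\xi_j^\top u+\xi_j^\top\psi_j)^2\big].$$
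The minimum of the last bracket over $\psi_j$ is $(\xi_j^\top u)^2/(1+\zeta_j)$, which proves (19).

We now show by downward induction that
$$V_m\succeq2\delta I+\sum_{i\text{ before chunk }m}p_i\Sigma_i+\sum_{i\text{ after chunk }m}\theta_ip_i\Sigma_i-o(1)I.$$
This is exact for $m=K$. If it holds for $m$, the choice of chunks gives $V_m\succeq U_j-o(1)I$ for each $j$ in chunk $m$. Hence
$$1/(1+\mathbb E\zeta_j)\ge\theta_j-o(1).\tag{20}$$
By (5), $\operatorname{Var}\zeta_j=O(1/d)$ and $\mathbb E(u^\top\xi_j)^4=O(d^{-2})$ for unit $u$. Replacing $\zeta_j$ by its mean therefore changes each summand of (19) by $O(d^{-3/2})$. So $Y_{m-1}\succeq V_m+\sum_j\theta_jp_j\Sigma_j-o(1)I$, which is the claim for $m-1$.

Equations (14), (18) and (20) give (13). This proves Proposition 3. $\square$

## D Proofs of the Capacity Theorems

### D.1 Optimality and Monotonicity

*Proof of Theorem 1.* Let $\epsilon<\epsilon'<\epsilon''$. Take any design with $\limsup\mathcal E_N<\epsilon'$, and the matrices $\Sigma_j$ that Proposition 3 provides. For weights $p$, use the gates $\Gamma_j=p_j\theta_jU_j^{-1}$, which have norm at most $1/\delta$.

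Then $\tau_i=1-\theta_i$ and $\operatorname{tr}(U_i\Gamma_i\Sigma_i\Gamma_i)=p_i\theta_i(1-\theta_i)$. Expanding $U_i$ gives
$$\sum_{j<i}p_jW_{ji}+\sum_{j>i}\theta_jp_jW_{ji}\le p_i\theta_i(1-\theta_i).$$
Multiply by $P_i$, sum over $i$, and use $\sum_{i<j}W_{ji}P_i=P_j-1$. The result is
$$\sum_jp_j\mathrm{Err}_j\le\sum_jp_j\theta_j.\tag{21}$$

By Brouwer's theorem, the map $p_j\mapsto\min\{1,\max\{0,p_j+\mathrm{Err}_j(p)-\epsilon''\}\}$ has a fixed point. There, $p_j>0$ implies $\mathrm{Err}_j\ge\epsilon''$, and $p_j<1$ implies $\mathrm{Err}_j\le\epsilon''$. Combining (21) with (12) gives
$$(\epsilon''-\epsilon')\sum_jp_j\le C_1\delta d+o(d).$$
For small $\delta$, the number of indices with $p_j=1$ is thus an arbitrarily small multiple of $d$. Remove these positions from the design, which can only decrease the other errors in (7). By Proposition 1, the remaining centered rule has error at most $\epsilon''+o(1)$. This proves (a).

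For (b), apply Propositions 2 and 1 to this rule, with the keys of law $\mu'$. $\square$

### D.2 Upper Bounds

The bounds to be proved are continuous in $\epsilon$. We may therefore assume $\limsup\mathcal E_N<\epsilon$, and pass to a subsequence with $N/d\to\alpha>0$. Fix $0<\eta<1-\epsilon$ and put $t=\lceil\eta N\rceil$.

Set $p_j=1$ for $j\le t$. By Brouwer's theorem, the remaining weights can be chosen so that
$$p_j=\min\{1,(1-\epsilon)/(\epsilon c_j)\},$$
with $p_j=1$ if $c_j=0$. For $j>t$ we then have $\theta_j\ge\epsilon$, with equality whenever $p_j<1$. Thus $p_j(\theta_j-\epsilon)=\theta_j-\epsilon$, and (12) gives
$$\sum_{j>t}\theta_j\le\epsilon N+C_1\delta d+o(d).$$

Since $U_j-U_{j-1}=(1-\theta_j)p_j\Sigma_j$, concavity of $\ln\det$ gives
$$\ln\det U_j-\ln\det U_{j-1}\ge(1-\theta_j)p_jc_j=(1-\theta_j)^2/\theta_j.$$
Sum over $j>t$ and apply the Cauchy–Schwarz inequality. Up to terms that vanish as $d\to\infty$ and then $\delta\to0$,
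$$\alpha\,\frac{(1-\eta-\epsilon)^2}{\epsilon}\le\frac1d\ln\frac{\det U_N}{\det U_t}.\tag{22}$$
Because $\theta_j\ge\epsilon$ for $j>t$, we also have
$$U_t\succeq\epsilon U_N+A,\qquad A=(1-\epsilon)\sum_{j\le t}\Sigma_j.$$

*Proof of Theorem 3(a).* The right side of (22) is at most $\ln(1/\epsilon)$. Let $\eta\to0$. $\square$

*Upper bound in Theorem 2.* The ratio
$$\frac{\det U}{\det(\epsilon U+A)}=\frac1{\det(\epsilon I+A^{1/2}U^{-1}A^{1/2})}$$
is increasing in $U$. We may therefore replace $U_N$ by $U'=U_N+\kappa(N/d)I$, where $\kappa=(1-\epsilon)t/N$.

The $R_j$ are now orthogonal, so $\operatorname{tr}\Sigma_j=1$. The arithmetic–geometric mean inequality gives $(\det U')^{1/d}\le\delta+(1+\kappa)N/d$. Moreover,
$$\epsilon U'+A\succeq\frac{\kappa N}{d}\cdot\frac1t\sum_{j\le t}(\epsilon I+d\Sigma_j).$$
By concavity of $\ln\det$, the average on the right has determinant at least $\det(\epsilon I+d\Sigma)$. For $\epsilon\le1/2$, (22) therefore gives
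$$\frac{\alpha}{\epsilon}\le\frac{\mathcal I_\epsilon+\ln(3/\eta)}{(1-\eta-\epsilon)^2}.$$
Take $\eta=1/(4+\mathcal I_\epsilon)$. Since $\epsilon\mathcal I_\epsilon\le1$, we have $\epsilon\le3\eta$, and also $\eta+\epsilon\le3/4$. So $(1-\eta-\epsilon)^{-2}=1+O(\eta)$, and $\alpha/\epsilon\le\mathcal I_\epsilon+\ln(4+\mathcal I_\epsilon)+O(1)$. $\square$

*Proof of Corollary 1.* In (a) and (b), every $\Sigma_j$ equals $\Sigma$, with $r=d$ in (b). Take all $p_j=1$. Then $c_j\le r/j$, so $\theta_j\ge j/(N+r)$. Equation (12), with $\delta\to0$, gives $N/(2(N+r))\le\epsilon+o(1)$.

In (c), $\mathrm{Err}_j\ge(1-\beta)^2+\beta^2\sum_{i>j}\operatorname{tr}\Sigma_i\Sigma_j$. Since $\|\sum_j\Sigma_j\|_F^2\ge N^2/d$, the limiting average error is at least $(1-\beta)^2+\beta^2\alpha/2\ge\alpha/(2+\alpha)$. $\square$

### D.3 Constructions

*Lower bound in Theorem 2.* Order the eigenvalues so that the empirical law of $(l/d,\,d\lambda_l)$ converges to the product of the uniform law on $[0,1]$ and the law of $\Lambda$. A random order has this property.

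Fix $\eta\in(0,1)$ and $\alpha>0$. Put $N=\lfloor(1-\eta)\alpha d\rfloor$ and $s_j=\eta+j/(\alpha d)$. Call coordinate $l$ *open* at write $j$ if $l\le s_jd$.

Let $\Sigma_j$ be $\mathrm{diag}(\lambda_l)$ with its open entries replaced by their average, which is $(1+o(1))/d$. Its spectrum is majorized by that of $\Sigma$. By Propositions 1 and 2, it suffices to bound $\mathrm{Err}_j$ for these matrices.

Let $g(s)=\mathbb E\ln\big(1+s/(\epsilon+\Lambda)\big)$. Use diagonal gates that vanish on closed coordinates and, on open ones, equal
$$(\Gamma_j)_{ll}=\frac1{g(s_j)\,(s_j-l/d+\epsilon+d\lambda_l)}.$$
Riemann sums give $\tau_j=1+o(1)$ and
$$\sum_{i>j}(\Gamma_i\Sigma_i\Gamma_i)_{ll}\le\frac{\alpha}{g(\eta)^2}\cdot\frac1{(s_j-l/d)_++\epsilon+d\lambda_l}+o(1).$$
Pair the last fraction with $\Sigma_j$. The open coordinates contribute at most $g(1)+o(1)$, and the closed ones at most $1$. The sum over all $i$ of the same entries is at most $\alpha/(\epsilon g(\eta)^2)+o(1)$. Up to $o(1)$, we may thus take
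$$w_+=\frac{\alpha(g(1)+1)}{g(\eta)^2},\qquad w_-=\frac{\alpha}{\epsilon g(\eta)^2}.$$
The choice $\alpha=\epsilon g(\eta)^2/(g(1)+2)$ makes $w_+=\epsilon(1-w_-)$. By (8),
$$\frac{\mathrm{Cap}_\mu(\epsilon)}\epsilon\ge(1-\eta)\frac{g(\eta)^2}{g(1)+2}\ge(1-\eta)\big(2g(\eta)-g(1)-2\big).\tag{23}$$

Now $g(\eta)\ge g(1)-\ln(1/\eta)$ and $g(1)\ge\mathcal I_\epsilon$. Taking $\eta=1/(4+\mathcal I_\epsilon)$ gives the lower bound $\mathcal I_\epsilon-2\ln(4+\mathcal I_\epsilon)-3$.

Finally, $g(1/2)\ge g(1)/2$ by concavity, and $g(1)\ge\ln(3/2)$ by Jensen's inequality. With $\eta=1/2$, the middle expression in (23) is bounded below by an absolute constant. $\square$

*Proof of Theorem 3(b).* In the read frame, (4) is rule (2) with $R_j=\mathcal R(H_N-H_j)$ and $\Gamma_j=R_j\Gamma R_j^\top$. Since $H_N\le d-r$, no address wraps around.

Put $\gamma=\epsilon/\alpha_*$ and $y(u)=\epsilon+(1-\epsilon)u$. The partial sums of the $\lambda_l$ partition $[0,1]$ with mesh $O(1/d)$, so
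$$\tau_j=\gamma\int_0^1\frac{du}{y(u)}+o(1)=1-\epsilon+o(1).$$

Let $f(l)=\lambda_l\Gamma_{ll}^2$ for $1\le l\le r$, and $f(l)=0$ otherwise. Then $W_{ji}=\sum_l\lambda_lf(l+H_i-H_j)$. On $[1,r]$, $f$ is nonincreasing and $O(1/d)$. Any $n$ consecutive integers contain $\lfloor i/\alpha_*\rfloor$ for $\alpha_*n+O(1)$ integers $i$. Summation by parts gives
$$\sum_{i>j}W_{ji}\le\alpha_*\sum_{l\le l'}\lambda_lf(l')+o(1),\qquad\sum_{i<j}W_{ji}\le\alpha_*\sum_{l\ge l'}\lambda_lf(l')+o(1).$$
Up to $o(1)$, we may thus take
$$w_+=\alpha_*\gamma^2\int_0^1\frac{u\,du}{y(u)^2},\qquad w_-=\alpha_*\gamma^2\int_0^1\frac{(1-u)\,du}{y(u)^2}.$$
Since $u+\epsilon(1-u)=y(u)$, we get $w_++\epsilon w_-=\alpha_*\gamma(1-\epsilon)=\epsilon(1-\epsilon)$. Hence $w_-<1$ and $\epsilon^2+w_+=\epsilon(1-w_-)$. Equation (8) and Proposition 1 give $\mathcal E_N\le\epsilon+o(1)$.

Spherical keys with an arbitrarily small fixed ratio $r/d$ give the stated supremum. $\square$

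*Proof of Theorem 3(c).* Part (a) is the upper bound. For the lower bound, Proposition 2 lets us take $\Sigma_j=I/d$. Set
$$N=\lfloor\alpha_*d\rfloor,\qquad\Gamma_j=(1-\epsilon)I,\qquad a_j^2=(1+\epsilon)\epsilon^{j/N}-\epsilon\in[\epsilon^2,1].$$
Then $W_{ji}=(\epsilon\ln(1/\epsilon)+o(1))/N$. Substitution in (7) shows that $P_j=\epsilon^{j/N}+o(1)$ and
$$\mathrm{Err}_j=\epsilon^2P_j+\epsilon(P_j-\epsilon)+o(1)=\epsilon a_j^2+o(1).$$
By Proposition 1, the query $x_j/a_j$ recalls $v_j$ with error $\epsilon+o(1)$. $\square$
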